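# A PLS-COMPLETE CLASS OF LINEAR COMPLEMENTARITY PROBLEMS ON WHICH THE POSITIVE ALGORITHM CONVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive algorithm of Monteiro, Pang, and Wang seeks a zero of $\min(x,f(x))$ from inside the positive orthant, and its theory rests on a condition called s-regularity. This paper asks how hard the linear complementarity problems (LCPs) are on which the algorithm is certain to converge. Solving an s-regular LCP is shown to reduce to a problem in $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. When the merit function has bounded level sets, however, the algorithm converges under a weaker condition, which agrees with s-regularity at every vector having no tie $x_i=f_i(x)$. The main result is that solving an LCP promised to satisfy this condition is PLS-complete, even with bounded level sets. A second PLS-complete family, not claimed to satisfy the condition, has nonsingular triangular matrices; the algorithm converges on these problems and on all sufficiently small perturbations of them. Thus, unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, the algorithm converges from every starting point on families that have no polynomial-time reduction to any problem in PPAD.

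**Key words.** complementarity problems, interior-point methods, s-regularity, local search, computational complexity

**AMS subject classifications.** 90C33, 90C60, 68Q17

## 1. Introduction

Much of the existence theory of the linear complementarity problem (LCP) descends from the complementary pivoting argument of Lemke [16]; see [3]. Papadimitriou [20] made this argument into the complexity class PPAD. Adler and Verma [1] placed in PPAD many of the classes of LCPs that Lemke's method processes, and bimatrix games show that such problems can be PPAD-complete [2].

Descent methods appear to offer another route. One shows that every stationary point of a merit function is a solution, as is done for the Fischer–Burmeister function in [5]. The natural home of such an argument is the local search class PLS [12]. For smooth functions on a box, however, this route does not lead out of PPAD, because approximate stationarity belongs to the class CLS [4], which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [7]. The Karush–Kuhn–Tucker (KKT) problem of a box-constrained quadratic program is CLS-complete [8], and the P-matrix LCP lies in a subclass of CLS [9]. PLS-completeness is known for stationary points on unbounded domains [11] and for second-order stationary points [13]. Those results concern general smooth objectives, and the points sought need not be global minimizers.

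The positive algorithm of Monteiro, Pang, and Wang [18] is a descent method whose merit function is not smooth. Its analysis uses the s-regularity condition of Pang and Gabriel [19], and [18] introduces the class of functions for which every nonnegative vector is s-regular. The question studied here is whether this algorithm is guaranteed to succeed on LCPs that are harder than those covered by pivoting and by smooth descent.

The answer depends on the treatment of ties, that is, indices with $x_i=f_i(x)$. At a tie, s-regularity asks for one direction that works however the tie is broken. We show that this requirement confines the problem to CLS (Theorem 4.2). The algorithm needs less: the direction may depend on how the ties are broken (Theorem 3.1, for bounded level sets). We call the resulting condition weak s-regularity, and we prove that solving a weakly s-regular LCP is PLS-complete (Theorem 6.1 and Corollary 6.3). The hard instances have bounded level sets and are s-regular at every nonnegative vector outside finitely many hyperplanes. Their matrices are singular, so we also give a hard family with nondegenerate matrices, on which convergence is stable under perturbation (Theorem 6.2).

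To our knowledge, no regularity condition guaranteeing solvability of the LCP was previously known to give a PLS-complete problem. It is believed that $\mathrm{PLS}\not\subseteq\mathrm{PPAD}$, and this is true relative to an oracle [10].

## 2. Preliminaries

Let $f(x)=q+Mx$ with $M\in\mathbb R^{n\times n}$. The LCP is to find a zero of $H(x)=\min(x,f(x))$. Put $\theta(x)=\frac12\|H(x)\|^2$. Level sets of $\theta$ are always taken in $\mathbb R^n_+$. We write $t^+=\max(t,0)$, $t^-=\max(-t,0)$, $e$ for the vector of ones, and $e^i$ for the $i$th coordinate vector. A matrix is *nondegenerate* if all its principal minors are nonzero.

For $x\ge0$, define

$$I_x=\{i:x_i<f_i(x)\},\qquad I_e=\{i:x_i=f_i(x)\},\qquad I_f=\{i:x_i>f_i(x)\}.$$

A superscript $+$ or $0$ on $I_e$ or $I_f$ selects the indices with $x_i>0$ or $x_i=0$, respectively. A *branch* at $x$ is an index set $\beta$ with $I_f\subseteq\beta\subseteq I_f\cup I_e$. The gradient of the corresponding piece of $\theta$ is

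$$g(x,\beta)=\sum_{i\in\beta}f_i(x)\nabla f_i+\sum_{i\notin\beta}x_ie^i .$$

We call $x\geq 0$ *stationary* if $g(x,\beta)\ge0$ and $x^Tg(x,\beta)=0$ for some branch $\beta$. This is the property delivered by [18, Lem. 5.4]. It involves a single branch, not an average of several.

Let $S(x,\beta)$ be the set of $z\in\mathbb R^n$ satisfying

$$
\begin{aligned}
z_i&=0 &&(i\in I_x), &\qquad f_i(z)&=0 &&(i\in I_f^+),\\
z_i&\ge0 &&(i\in I_f^0\cup I_e^0), & f_i(z)&\ge0 &&(i\in I_f^0),\\
z_i&\le0 &&(i\in I_e^+\setminus\beta), & f_i(z)&\le0 &&(i\in I_e^+\cap\beta).
\end{aligned}\tag{1}
$$

In this notation, $x$ is *s-regular* in the sense of [18], [19] if there is one $z$ that lies in $S(x,\beta)$ for every branch $\beta$ and vanishes on $I_e^0$. The direction in the original definition is $z-x$.

**Definition.** A vector $x\ge0$ is *weakly s-regular* if $S(x,\beta)\neq\emptyset$ for every branch $\beta$ at $x$. The LCP is *(weakly) s-regular* if every $x\ge0$ is.

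The two notions coincide when $I_e=\emptyset$. For example, $f(x)=1-x$ is weakly s-regular, and it is s-regular except at $x=\frac12$.

**Proposition 2.1.** *If $z\in S(x,\beta)$, then $z_i\ge0$ whenever $x_i=0$, and $g(x,\beta)^T(z-x)\le-2\theta(x)$. Hence a weakly s-regular stationary point solves the LCP.*

*Proof.* The first assertion is contained in (1). For the second, write

$$g(x,\beta)^T(z-x)=\sum_{i\in\beta}f_i(x)f_i(z)+\sum_{i\notin\beta}x_iz_i-2\theta(x). \tag{2}$$

By (1), every product in the two sums is nonpositive. If $x$ is stationary with branch $\beta$, the left side is nonnegative, and so $\theta(x)=0$. ∎

In statements about complexity, all data are rational. A *reduction* between search problems consists of two polynomial-time maps, one sending instances to instances and the other sending every solution back to a solution. A property that defines a class of LCPs is treated as a promise. Reductions into the class must produce problems with the property, and reductions out of it need only be correct on such problems. The class is *PLS-complete* if it reduces to a problem in PLS and every problem in PLS reduces to it.

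We use three known results.

* **(F1)** A convex quadratic program can be solved exactly in polynomial time [14].
* **(F2)** Finding an exact KKT point of a quadratic function over a box is in CLS [8], and $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [7].
* **(F3)** Call a cut of a graph with positive integer edge weights *locally optimal* if moving a single node to the other side cannot increase its weight. Finding such a cut is PLS-complete [21], even when all degrees are at most five [6].

## 3. The positive algorithm

The algorithm of [18] has parameters $\zeta>n$ and $\delta>0$. For $x>0$ with $\theta(x)>0$, it uses

$$\psi_c(x)=c\log\theta(x)+\zeta\log(\theta(x)+e^Tx)-\sum_i\log x_i$$

and

$$w_c(x)=\mu\,g(x,I_f)+\nu e-x^{-1},\qquad \nu=\frac{\zeta}{\theta(x)+e^Tx},\quad \mu=\frac c{\theta(x)}+\nu, \tag{3}$$

where $x^{-1}$ is taken componentwise. It starts from any $x^0>0$ and $c_0>0$. If $\|w_{c_k}(x^k)\|\le\delta$, it doubles $c_k$ and keeps the iterate. Otherwise it keeps $c_k$, solves a positive definite linear system, and decreases $\psi_{c_k}$ by an Armijo search that preserves positivity.

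We run the algorithm without a stopping tolerance. By [18, Thm. 5.1], an infinite run with finitely many doublings satisfies $\theta(x^k)\to0$.

**Theorem 3.1.** *Suppose that $\theta$ has bounded level sets and that every stationary point solves the LCP, as is the case for a weakly s-regular problem. Then, for every starting point and all admissible parameters, the algorithm either lands on a solution or generates a bounded sequence with finitely many doublings and $\theta(x^k)\to0$.*

*Proof.* Consider an infinite run. We have

$$\frac{\psi_c(x)}{c+\zeta-n}=\log\theta(x)+\frac{B(x)}{c+\zeta-n},$$

where

$$B(x)=(\zeta-n)\log\frac{\theta(x)+e^Tx}{\theta(x)}+\sum_i\log\frac{\theta(x)+e^Tx}{x_i}\ge0 .$$

The left side is therefore increased neither by a line search nor by a doubling. Hence $\{\theta(x^k)\}$ is bounded, and so is $\{x^k\}$.

Suppose that there are infinitely many doublings. Among the iterations at which they occur, select a subsequence on which $x^k\to x^*$ and $I_f$ is a constant set $\beta$. Then $\beta$ is a branch at $x^*$. Write $g^k=g(x^k,\beta)$ and $w^k=w_{c_k}(x^k)$. By (3),

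$$\mu_kg^k=w^k-\nu_ke+(x^k)^{-1},\qquad\|w^k\|\le\delta .$$

Since $\mu_k\to\infty$ and $\nu_k/\mu_k\le\zeta/c_k\to0$, we obtain $g(x^*,\beta)\ge0$ and $x_i^kg_i^k\to0$ for every $i$. Thus $x^*$ is stationary, and so it is a solution.

It follows that $f_i(x^*)=0$ for $i\in\beta$ and $x_i^*=0$ for $i\notin\beta$. Identity (2) now gives

$$2c_k\le2\mu_k\theta(x^k)=\mu_k(g^k)^T(x^k-x^*)\le\delta\|x^k-x^*\|+\nu_ke^Tx^*+n .$$

The term $\nu_ke^Tx^*$ is zero if $x^*=0$ and tends to $\zeta$ otherwise. This contradicts $c_k\to\infty$. The number of doublings is therefore finite, and [18, Thm. 5.1] applies. ∎

We summarize this conclusion by saying that the algorithm *converges from every starting point*.

**Remark.** The first paragraph of the proof is valid for nonlinear $f$. It excludes the possibility $\theta(x^k)\to\infty$, which was left open at the end of [18, §5].

## 4. Two upper bounds

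The first bound alternates between choosing a branch and minimizing over it, in the spirit of Mangasarian's successive linearization [17].

**Proposition 4.1.** *Every LCP has a stationary point, and finding one reduces to a problem in PLS. Every local minimizer of $\theta$ on $\mathbb R^n_+$ is stationary.*

*Proof.* For any index set $\beta$, define the differentiable convex function

$$\phi_\beta(x)=\tfrac12\sum_{i\in\beta}f_i(x)^2+\tfrac12\sum_{i\notin\beta}\big(x_i^2+(f_i(x)^-)^2\big).$$

On $\mathbb R^n_+$ we have $\theta\le\phi_\beta$. If $\beta=I_f(x)$, then equality holds at $x$ and $\nabla\phi_\beta(x)=g(x,\beta)$. This proves the last assertion.

Minimizing $\phi_\beta$ over $\mathbb R^n_+$ is a convex quadratic program that is bounded below. Let $\phi_\beta^*$ be its value and $x(\beta)$ a minimizer, computed by a fixed algorithm from (F1) when the data are rational. Give $\beta$ the cost $\phi_\beta^*$ and the single neighbor $\beta'=I_f(x(\beta))$. Then

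$$\phi_{\beta'}^*\le\phi_{\beta'}(x(\beta))=\theta(x(\beta))\le\phi_\beta^* .$$

If the neighbor is not strictly cheaper, then $x(\beta)$ minimizes $\phi_{\beta'}$ and is stationary. This happens, in particular, for a cheapest $\beta$.

The costs are rationals whose length is at most some polynomial $p$ in the input length. Replacing them by $\lfloor 2^{2p}\phi^*_\beta\rfloor$ preserves their order and gives a problem in PLS. ∎

**Theorem 4.2.** *Consider the LCPs such that, for every $x\ge0$, the sets $S(x,\beta)$ of all branches at $x$ have a common point. Solving these problems, which include the s-regular ones, reduces to a problem in CLS.*

*Proof.* Each set $\bigcap_\beta S(x,\beta)$ is defined by sign conditions on the $z_i$ and $f_i(z)$. By the standard bound for solutions of linear inequalities, we can compute an $R>0$ of polynomial length such that each of these sets contains a point with $\|z\|_\infty\le R$. Choose $R'\ge R$ so that $|f_i|\le R'$ on $[0,R]^n$ for all $i$. Let $(x,u,v)$ be a KKT point of

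$$Q(x,u,v)=\tfrac12\|x-u\|^2+\tfrac12\|f(x)-v\|^2+u^Tv$$

on $[0,R]^n\times[0,R']^{2n}$. By (F2), it suffices to prove that $\theta(x)=0$.

Up to a constant, the dependence of $Q$ on $(u_i,v_i)$ is the convex function $\frac12(u_i+v_i)^2-u_ix_i-v_if_i(x)$. The pair $(u_i,v_i)$ must minimize it, so

$$u_i+v_i=\max(x_i,f_i(x)),\qquad u_i=0\ \ (i\in I_x),\qquad v_i=0\ \ (i\in I_f).$$

Consequently the pair $(x_i-u_i,\ f_i(x)-v_i)$ equals $(x_i,0)$ on $I_x$ and $(0,f_i(x))$ on $I_f$. On $I_e$ it is nonnegative with sum $x_i$.

Take $z\in\bigcap_\beta S(x,\beta)$ with $\|z\|_\infty\le R$. Both $z_i$ and $f_i(z)$ are nonpositive on $I_e^+$, and therefore

$$\nabla_xQ^T(z-x)=(x-u)^Tz+(f(x)-v)^Tf(z)-2\theta(x)\le-2\theta(x).$$

The direction $z-x$ is feasible for $[0,R]^n$ at $x$, so the left side is nonnegative. Hence $\theta(x)=0$. ∎

## 5. A concave function

Both hardness proofs start from a function of the form

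$$G(\xi)=\ell(\xi)-\sum_{j=1}^m a_j(\xi)^+,\qquad\xi\in\mathbb R^D, \tag{4}$$

where $\ell$ and the $a_j$ are affine with integer coefficients. For $J\subseteq\{1,\dots,m\}$, put $G_J=\ell-\sum_{j\in J}a_j$, so that $G=\min_JG_J$. In what follows, *vertices* and *edges* are those of the cube $[0,1]^D$.

Two difficulties must be overcome. All locally optimal cuts must receive the value zero, although their weights differ and are unknown. In addition, an improving move must be visible in the slope of $G$ at a vertex, although a concave function may rise at first along an edge whose far end is lower. We handle the first difficulty with one extra bit and the second with a circuit that breaks ties in favor of the next move. The geometrically decreasing weights on its gates are a device of Krentel [15].

**Lemma 5.1.** *From a weighted graph with degrees at most five, one can construct in polynomial time a function (4) with the following properties.*

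*(a) Every partial derivative of every $G_J$ is an odd integer.*

*(b) No $a_j$ vanishes at a vertex.*

*(c) $G(\xi)\ge\sum_i\min(\xi_i,1-\xi_i)$ on the cube.*

*(d) Projection onto the initial coordinates is a bijection from the vertices with $G=0$ onto the incidence vectors of the locally optimal cuts.*

*(e) At every other vertex, $G$ has negative slope along some edge.*

*Proof.* *Step 1: a discrete function.* Encode a cut by bits $\xi_1,\dots,\xi_{p-1}$, and add a bit $\xi_p$. Let $W$ be the total weight of the graph, $U$ the weight left uncut, and $V$ the number of nodes whose move would improve the cut. Define

$$\Phi=(1-\xi_p)(1+U)+\xi_p(W+2)V .$$

This nonnegative integer vanishes exactly when $\xi_p=1$ and the cut is locally optimal. Otherwise, flipping one bit decreases it. Indeed, if $\xi_p=0$ and $V\ge1$, we move an improving node, and in the remaining two cases we flip $\xi_p$. Let $\hat\xi$ be the result of the first flip that decreases $\Phi$, with $\hat\xi=\xi$ if $\Phi(\xi)=0$.

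For an assignment $T$ of values to some of the bits, let $d_T$ be the affine function that counts disagreements with $T$. It is a sum of terms $\xi_i$ and $1-\xi_i$. By the degree bound, $\Phi$ is a sum of polynomially many functions of at most seven bits. Each of these is a constant minus a positive combination of the indicators of its assignments. Thus

$$\Phi=C-\sum_T\alpha_T\,[d_T=0]$$

for a polynomially long list of assignments $T$, an integer $C$, and positive integers $\alpha_T$. Here brackets denote indicators. Put $A=\sum_T\alpha_T$.

*Step 2: the circuit.* Construct a Boolean circuit with inputs $\xi_1,\dots,\xi_p$ that contains, for each $T$, a gate $o(T)$ computing $[d_T(\hat\xi)=0]$. Each gate has at most two predecessors, which are distinct. Number the gates $p+1,\dots,D$ in topological order, and give gate $k$ a coordinate $\xi_k$.

For an assignment $\sigma$ to the predecessors of $k$, let $d_{k\sigma}$ be $\xi_k$ if the gate's output on $\sigma$ is $0$, and $1-\xi_k$ if it is $1$. Set

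$$E_k=2-\sum_\sigma(2-4d_\sigma-d_{k\sigma})^+ .$$

At a vertex, the argument belonging to the actual values of the predecessors is $1$ or $2$, and all the others are at most $-2$. Hence $E_k$ is $0$ if gate $k$ is evaluated correctly from its predecessors, and $1$ if it is not. In the latter case its slope along the edge that flips $\xi_k$ is $-1$. Its slope is $4$ along an edge that flips a predecessor, and it does not depend on other coordinates.

*Step 3: the function.* Put $\lambda_k=(2A+1)5^{D-k}$ for $p<k\le D$, and $L=1+4\sum_k\lambda_k$. Define

$$b_T=L(1-d_T)+2\xi_{o(T)}-1,\qquad G_0=(L+1)C-\sum_T\alpha_Tb_T^++\sum_k\lambda_kE_k,$$

$$G=2G_0+\sum_{i=1}^D\big(\xi_i-(2\xi_i-1)^+\big).$$

The last sum equals $\sum_i\min(\xi_i,1-\xi_i)$. The function $G$ has the form (4), with all linear coefficients of $\ell$ equal to $1$ and all those of the $a_j$ even. This gives (a). At a vertex, $b_T$ equals $L\pm1$ if $d_T=0$, equals $\pm1$ if $d_T=1$, and is negative otherwise. Together with Step 2, this gives (b).

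These values also show that $b_T^+\le(L+1)[d_T=0]+1$ at a vertex, so that

$$G_0\ge(L+1)\Phi-A+\sum_k\lambda_kE_k .$$

The right side is positive if $\Phi>0$ or if some gate is incorrect. If $\Phi=0$ and all gates are correct, then $\xi_{o(T)}=[d_T=0]$. In that case $b_T^+=(L+1)[d_T=0]$ and $G_0=0$. This proves (d). The concave function $G_0$ is nonnegative at the vertices and hence on the cube, which proves (c).

*Step 4: descent.* The last sum in $G$ has slope $1$ along every edge leaving a vertex. For (e), it therefore suffices to find an edge along which $G_0$ has slope at most $-1$.

If gate $k$ is incorrect, flip $\xi_k$. The slope is at most

$$-\lambda_k+4\sum_{l>k}\lambda_l+2A=-1 .$$

If all gates are correct and $\Phi>0$, flip the input bit that leads to $\hat\xi$. At the present vertex, $b_T>0$ exactly when $d_T(\xi)=0$ or $d_T(\hat\xi)=0$. The slope of $-\sum_T\alpha_Tb_T^+$ is thus

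$$L\sum_{T:\,b_T>0}\alpha_T\big(d_T(\hat\xi)-d_T(\xi)\big)=L\big(\Phi(\hat\xi)-\Phi(\xi)\big)\le-L .$$

The gates add at most $4\sum_k\lambda_k=L-1$. ∎

We fix the positive integers

$$\Lambda=\|\nabla\ell\|_1+\sum_j\|\nabla a_j\|_1,\qquad\Gamma=\Lambda+|\ell(0)|+\sum_j|a_j(0)| .$$

The functions $a_j$, $G_J$, and $G$ are $\Lambda$-Lipschitz in the maximum norm, and $G_J\le\Gamma$ on the cube for every $J$. By (b) and integrality, for every vertex $\omega$,

$$\|\xi-\omega\|_\infty<1/\Lambda\quad\Longrightarrow\quad a_j(\xi)a_j(\omega)>0\ \text{ for all }j. \tag{5}$$

## 6. Hardness analysis

**The weakly s-regular family.** Call a variable $u$ a *rectifier with argument $a$* if its component of $f$ is $u-a$, where $a$ is affine in other variables. Its component of $H$ is then $u-a^+$.

Regularity must be verified at every nonnegative vector, including those at which the rectifiers have wrong values or $\xi$ is far from the cube. In the construction below, the variables $t_i$ and $\bar t_i$ take care of the latter vectors. The row of $s$ is modeled on the negative identity, the nonmonotone example of an s-regular function given in [18].

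**Theorem 6.1.** *From a weighted graph with degrees at most five, one can construct in polynomial time a weakly s-regular LCP with bounded level sets whose solutions project bijectively onto the incidence vectors of the locally optimal cuts. Every nonnegative vector outside finitely many hyperplanes is s-regular.*

*Proof.* Take $G$ from Lemma 5.1, and put $\varepsilon=1/(2\Lambda)$ and $K=2\Lambda\Gamma$. The variables are $\xi,\bar\xi\in\mathbb R^D$, a scalar $s$, and the following rectifiers, where $h_i=\xi_i+\bar\xi_i-1$:

| rectifier | argument |
|---|---|
| $v_j$ | $a_j(\xi)$ |
| $r_i$ and $\bar r_i$ | $h_i$ and $-h_i$ |
| $t_i$ and $\bar t_i$ | $\varepsilon+h_i$ and $\varepsilon-h_i$ |
| $y$ | $Y=\ell(\xi)-\sum_jv_j+K\sum_i(r_i+\bar r_i+t_i+\bar t_i-2\varepsilon)$ |

The components of $f$ belonging to $\xi_i$, $\bar\xi_i$, and $s$ are all equal to $-(s+y)$.

*Solutions and level sets.* Let $Y_0(\xi,\bar\xi)$ be the value of $Y$ when every rectifier occurring in it equals the positive part of its argument. For $\xi,\bar\xi\ge0$ we have $\xi_i-1\le h_i$, and so

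$$Y_0\ge G(\xi)+K\|h\|_1\ge G(\min(\xi,e))+\|h\|_1\ge\|h\|_1. \tag{6}$$

A nonnegative vector is a solution exactly when $s=y=0$, all the other rectifiers have these exact values, and $Y_0\le0$. By (6), the last condition means that $h=0$ and $G(\xi)=0$. Parts (c) and (d) of Lemma 5.1 give the bijection.

On a level set of $\theta$, the quantities $s+y$, $Y^+$, and $Y-Y_0$ are bounded. By (6), so is $h$, and hence so are all the variables.

*Weak s-regularity.* Fix $x\ge0$ and a branch $\beta$. We construct $z\in S(x,\beta)$, denoting its components and the values of affine functions at $z$ by primes.

Call a rectifier $u$ with argument $a$ *active* if $a(x)>0$, or if $a(x)=0<u$ and its index is in $\beta$. Once $a'$ is known, set

$$u'=\begin{cases}0&\text{if $u$ is not active},\\ a'&\text{if $u$ is active and }u>0,\\ (a')^+&\text{if $u$ is active and }u=0.\end{cases} \tag{7}$$

In the first case the index of $u$ lies in $I_x\cup I_e^0\cup(I_e^+\setminus\beta)$. In the second it lies in $I_f^+\cup(I_e^+\cap\beta)$, and in the third it lies in $I_f^0$. In each case (7) satisfies (1).

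Call $\xi'\in\mathbb R^D$ *admissible* if $\xi_i'\ge0$ whenever $\xi_i=0$, and $\xi_i'\le1$ whenever $\bar\xi_i=0$. Given such a vector, set $\bar\xi'=e-\xi'$, define the rectifiers by (7), and put $s'=-y'$.

Suppose that this yields $Y'\le0$. Then $y'\le0$ by (7), so $s'\ge0$. The indices of $\xi_i,\bar\xi_i,s$ lie in $I_f\cup I_e^0$, because their common row is nonpositive at $x$. That row vanishes at $z$, and those of these variables that vanish at $x$ are nonnegative at $z$. Thus $z\in S(x,\beta)$.

It remains to find an admissible $\xi'$ with $Y'\le0$. Let $J$ index the active $v_j$, and let $N$ be the number of inactive rectifiers among the $t_i$ and $\bar t_i$. Since $h'=0$, rule (7) gives

$$Y'\le G_J(\xi')-K\varepsilon N=G_J(\xi')-\Gamma N .$$

There are three cases.

1. If $N\ge1$, take $\xi'=0$.

2. If $\xi_i>0$ and $\bar\xi_i>0$ for some $i$, every multiple of $e^i$ is admissible. By Lemma 5.1(a), some multiple makes $G_J$ nonpositive.

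3. Otherwise $|h_i|\le\varepsilon$ for all $i$, and exactly one of $\xi_i,\bar\xi_i$ is positive. Let $\omega$ be the vertex with the same support as $\xi$. Then $\|\xi-\omega\|_\infty\le\varepsilon$, so (5) shows that $G_J=G$ near $\omega$. If $G(\omega)=0$, take $\xi'=\omega$. If not, Lemma 5.1(e) provides an edge along which $G_J$ strictly decreases. The entire ray from $\omega$ through this edge is admissible, and $G_J$ is eventually nonpositive on it.

The LCP is therefore weakly s-regular. None of the functions $x_i-f_i(x)$ is identically zero, so the vectors with $I_e\ne\emptyset$ lie in finitely many hyperplanes. All other nonnegative vectors are s-regular. ∎

**A stable family.** The matrices just constructed have repeated rows. The next result shows that the ability of the algorithm to converge on hard problems does not depend on such degeneracy. It verifies the hypothesis of Theorem 3.1 directly and makes no claim of weak s-regularity.

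**Theorem 6.2.** *From a weighted graph with degrees at most five, one can construct in polynomial time an LCP with a nonsingular triangular matrix such that*

*(a) $\theta$ has bounded level sets and every stationary point is a solution;*

*(b) the support of every solution, restricted to the initial coordinates, is one side of a locally optimal cut.*

*Both properties hold for all data sufficiently close to $(q,M)$.*

*Proof.* Take $G$ from Lemma 5.1, and put

$$\kappa=\frac1{2\Lambda\Gamma},\qquad P=\kappa^{-2}+m,\qquad\varepsilon=\frac1{4P},\qquad\gamma=\frac{\varepsilon^2}2 .$$

The variables are $x_i=\varepsilon\xi_i$ for $i\le D$, followed by $v_1,\dots,v_m$ and $s$. The respective components of $f$ are

$$1-\xi_i,\qquad v_j-a_j(\xi),\qquad -s-\kappa Y,\quad\text{where }Y=\ell(\xi)-\sum_jv_j-\gamma .$$

The matrix is lower triangular with nonzero diagonal, so it is nondegenerate. Every affine piece of $H$ is then invertible, and the level sets are bounded.

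At a solution, $\xi$ is a vertex, $v_j=a_j(\xi)^+$, and $G(\xi)\le\gamma<1$. Hence $G(\xi)=0$, which gives (b), and $s\in\{0,\kappa\gamma\}$. By Lemma 5.1(b), every solution is strictly complementary.

*The stationarity conditions.* Consider a stationary point with branch $\beta$. The condition in the coordinate $s$ says that either $H_s=0$, or $s=0$ and $H_s=-\kappa Y<0$. Put $\tau=-\kappa H_s\ge0$. The last row contributes $\tau\nabla Y$ to the other coordinates of $g$.

In the coordinate $v_j$, the condition is $v_j-a_j(\xi)^+\ge\tau$, with equality if $v_j>0$. Equality also holds if $v_j=0$, since the left side is then nonpositive. Thus $Y=G(\xi)-m\tau-\gamma$.

Let $J$ index the $v_j$ that belong to $\beta$, so that $G_J(\xi)=G(\xi)$. Multiplied by $\varepsilon$, the condition in the coordinate $x_i$ reads

$$\pi_i+\tau\,\partial_iG_J\ge0,\quad\text{with equality if }\xi_i>0. \tag{8}$$

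Here $\pi_i=\varepsilon^2\xi_i$ and $\varepsilon\xi_i\le1-\xi_i$ if $i\notin\beta$, while $\pi_i=\xi_i-1$ and $\xi_i\ge1-\varepsilon$ if $i\in\beta$.

If $\tau=0$, then (8) forces $\xi$ to be a vertex, and the point is a solution. Suppose that $\tau>0$. Then $\tau=\kappa^2Y$, so

$$G(\xi)=\gamma+P\tau. \tag{9}$$

*The point is close to a vertex.* For $i\in\beta$, (8) gives $\xi_i-1=-\tau\,\partial_iG_J$. Hence $|\xi_i-1|\le\tau\Lambda$, and $\partial_iG_J<0$ whenever $\xi_i>1$. With $\tilde\xi=\min(\xi,e)$, it follows that $G(\xi)\le G_J(\tilde\xi)\le\Gamma$. By (9), $\tau\Lambda\le1/(4\Lambda)$.

For $i\notin\beta$ with $\xi_i>0$, (8) and Lemma 5.1(a) give $\tau\le\varepsilon^2\xi_i$. By Lemma 5.1(c) and (9),

$$\varepsilon\xi_i\le\min(\xi_i,1-\xi_i)\le G(\tilde\xi)\le\gamma+(P+\Lambda^2)\tau\le\gamma+\tfrac12\varepsilon\xi_i .$$

Therefore $\xi_i\le\varepsilon$. Let $\omega$ be the vertex with $\omega_i=1$ exactly when $i\in\beta$. We have shown that $\|\xi-\omega\|_\infty\le1/(4\Lambda)$, so (5) gives $G_J=G$ near $\omega$.

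*The contradiction.* Suppose first that $G(\omega)\ge1$. Then $G(\xi)\ge\frac34$, and (9) gives $\tau>2\varepsilon$. By (8), $\partial_iG_J>-1$ when $\omega_i=0$, and $\partial_iG_J<1$ when $\omega_i=1$. These derivatives are odd integers, so $G$ increases along every edge at $\omega$. This contradicts Lemma 5.1(e).

Suppose instead that $G(\omega)=0$. Then $G$ increases along every edge at $\omega$, by Lemma 5.1(c). Now (8) gives $\xi_i=0$ when $\omega_i=0$, and $\xi_i>1$ when $\omega_i=1$. Hence $G(\xi)=G_J(\xi)\le0$, which contradicts (9). This proves (a).

*Perturbations.* Nondegeneracy, and with it the boundedness of level sets, persists under small perturbations. Let $(q^k,M^k)\to(q,M)$, and let $x^k$ now denote a full vector that is stationary for the $k$th problem. It suffices to show that, along a subsequence, $x^k$ solves that problem and has the support of a solution of the original one.

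We may assume that the branch $\beta$ is constant. Stationarity gives

$$\sum_{i\in\beta}(q^k+M^kx^k)_i(M^kx^k)_i+\sum_{i\notin\beta}(x_i^k)^2=0 .$$

If $\{x^k\}$ were unbounded, division by $\|x^k\|^2$ would produce a unit vector $u$ supported on $\beta$ with $(Mu)_\beta=0$. Nondegeneracy excludes this. So a subsequence converges to a stationary point $x^*$ of the original problem. This point is a strictly complementary solution, and therefore its support is $\beta$.

For large $k$ we have $x^k_\beta>0$, and there is a vector $z^k$ supported on $\beta$ with $(q^k+M^kz^k)_\beta=0$. The direction $z^k-x^k$ is feasible at $x^k$. By (2) and stationarity, $x^k$ solves the $k$th problem. Its support is then $\beta$. ∎

**Corollary 6.3.** *Each of the following problems is PLS-complete:*

*(a) finding a stationary point of $\theta$ for an arbitrary LCP;*

*(b) solving a weakly s-regular LCP, with or without the further promise of bounded level sets;*

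*(c) solving an LCP with a nonsingular triangular matrix, promised that every stationary point is a solution.*

*The positive algorithm converges from every starting point on the problems in (b) that have bounded level sets, and on all problems in (c). Unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$, neither of these two families reduces to a problem in PPAD. In particular, neither then reduces to s-regular LCPs, to bimatrix games, or to KKT points of box-constrained quadratic programs.*

*Proof.* The upper bounds follow from Propositions 2.1 and 4.1. Hardness follows from (F3) and Theorems 6.1 and 6.2, and convergence from Theorem 3.1. The three problems named last reduce to problems in PPAD by Theorem 4.2, [20], and (F2). ∎

## 7. Some concluding remarks

Theorem 4.2 and Corollary 6.3(b) concern the same system (1) and differ only in the order of two quantifiers. If one direction serves all branches, the LCP reduces to CLS. If each branch may have its own direction, the LCP is PLS-complete. The positive algorithm can exploit the second condition because its limiting stationarity condition involves a single branch, which a ridge between two basins need not satisfy. This separation concerns guarantees of convergence. It gives no bound on running time, and it does not say how a smooth method behaves from a typical starting point.

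We have not determined the exact complexity of the s-regular LCP itself. That class contains all P-matrix problems [18] and reduces to CLS by Theorem 4.2. We also do not know whether Theorem 6.1 holds with nondegenerate matrices, or with the original requirement $z_i=0$ on $I_e^0$ restored in (1).
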